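# Certifying a Policy with Data: Optimal Certificates and the Price of Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A certificate for a fixed policy in a tabular Markov decision process is an upper confidence bound on its expected cost. At high confidence levels, the statistically optimal certificate is the worst-case cost over one relative entropy ball that couples all transition probabilities. This maximization is nonconvex, and it has remained open whether its statistical performance can be matched in polynomial time. The usual substitute, robust dynamic programming, may need more data by a factor proportional to the number of state–action pairs. We construct a polynomial-time certificate and compare it, on every instance, with the best certificate for that instance. It needs $\tilde O(H)$ times as many samples in episodic problems of horizon $H$, and $\tilde O(1)$ times as many in discounted problems. Neither factor depends on the number of states or actions. Conversely, under the randomized Exponential Time Hypothesis, no polynomial-time certificate achieves a factor $H^{1-\varepsilon}$ in episodic problems, even with one action per state. The statistical price of polynomial time in episodic policy certification is therefore $H^{1\pm o(1)}$.

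## 1 Data-Driven Policy Certification

We wish to bound the expected cost of a given policy when the transition probabilities are known only through samples. Let $\mathcal S$ be a finite set of states and $\mathcal A$ a finite set of state–action pairs. In state $s$ the process incurs a known cost $c(s)\in[0,1]$. It then selects the pair $a$ with known probability $\pi(s,a)$, or stops with the remaining probability.

The states are partitioned into blocks $\mathcal S_1,\dots,\mathcal S_m$. A *kernel* $Q$ assigns to each pair $a$ a *row* $Q_a$, which is an arbitrary distribution of the next state on a known block. Writing $qf=\sum_s q(s)f(s)$, the value function solves
$$V_Q(s)=c(s)+\sum_a\pi(s,a)\,Q_aV_Q .$$
The quantity of interest is $J(P):=V_P(s_0)$, where $s_0$ is the initial state and $P$ is the unknown true kernel. We treat the following two models together.

**Example 1.1 (Episodic problems).** There are $m=H$ stages and $s_0\in\mathcal S_1$. Pairs selected in $\mathcal S_h$ lead to $\mathcal S_{h+1}$, and the process stops in $\mathcal S_H$.

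**Example 1.2 (Discounted problems).** There is $m=1$ block, and $\sum_a\pi(s,a)=\gamma<1$ in every state. We put $H=1/(1-\gamma)$.

In both models at most $H$ states are visited in expectation. Let $\mu(a)$ be the expected number of uses of $a$ under $Q$ from a state $z$. Subtracting the value equations of two kernels gives
$$V_{Q'}(z)-V_Q(z)=\sum_a\mu(a)\,(Q'_a-Q_a)V_{Q'} .\tag{1}$$
In particular, changing every row by at most $\tau$ in total variation changes $J$ by at most $\tau H^2$.

The data arrive in $T$ rounds. Each round provides $w_a\ge1$ independent draws from every row $P_a$. The integer weights $w_a$ are arbitrary, so the data may be far from on-policy. We write $\hat P$ for the empirical kernel, $n=T\sum_aw_a$ for the sample size, and $d=|\mathcal S||\mathcal A|$.

### 1.1 Certification Problems

**Definition 1.3 (Certificates).** A certificate is a possibly randomized rule that maps the model, the data, a confidence parameter $\delta$ and a tolerance $\eta\in(0,1]$ to a number $\hat v$. It is *polynomial-time* if its running time is polynomial in the size of the model, $H$, $n$, $\log(1/\delta)$ and $1/\eta$.

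**Validity.** A certificate is *valid* if, for every kernel $P$,
$$\mathrm{Pr}_P\big(\hat v<J(P)\big)\le\delta .$$

**Sample Efficiency.** Let $T^\star(P,v,\delta)$ be the least $T$ for which some valid certificate satisfies $\mathrm{Pr}_P(\hat v<v)\ge1/2$. That certificate may be tailored to $P$ and $v$, and may use unlimited time. We compare against it in the high-confidence regime
$$\log(1/\delta)\ge\max\{d,3\}.\tag{2}$$
A certificate has *overhead* $\alpha$ if, for all $P$, all $v$ and all $\delta$ satisfying (2),
$$T\ge\alpha\,T^\star(P,v,\delta)\quad\Longrightarrow\quad\mathrm{Pr}_P(\hat v<v+\eta)\ge1/2 .$$
An explicit threshold such as (2) is needed for the computational question to make sense. If one only lets $\delta\to0$ on a fixed instance, exhaustive search eventually counts as polynomial time.

**Optimal Certification.** Define
$$I(P,Q)=\sum_aw_a\,\mathrm{KL}(P_a\|Q_a),\qquad \bar J(r)=\max\{J(Q):I(\hat P,Q)\le r\}.\tag{3}$$
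Certificates of the form (3) are known to be asymptotically least conservative [14, 15, 19, 21]. The constraint is convex, but the objective is not concave. Two standard responses are to decouple the rows and to search locally. Each has a serious defect.

**Example 1.4 (Decoupling wastes data).** The initial state selects one of $|\mathcal A|$ actions uniformly, and $w_a=1$. Each action leads to a terminal state of cost $0$ or $1$, and under $P$ always to cost $0$. A separate confidence set for each row must allow failure probabilities up to $1-\delta^{1/T}$. Robust dynamic programming thus needs $T\ge\log_2(1/\delta)$ to certify a cost below $1/2$. In contrast, $\bar J(r)\le r/|\mathcal A|$, so by Proposition 3.1 below $O(\log(1/\delta)/|\mathcal A|)$ rounds certify a cost below $1/4$.

**Example 1.5 (Local search is unsafe).** There are three stages. Under $\hat P$ the initial state moves to $s$, while the other second-stage state $s'$ is never reached. Both move to a terminal state of cost $0$, and the other terminal state has cost $1$. The row of $s$ has a large weight $W$, and the other two rows have weight $1$. Spending the whole radius on $s$ is a stationary point of (3), with value at most $r/W$. Splitting it between $s_0$ and $s'$ gives $(1-e^{-r/2})^2$.

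We ask for the smallest overhead of a valid polynomial-time certificate.

### 1.2 Summary of Results

Put $\Lambda=\log(32H^2/\eta)$. We show that (3) can be approximated globally in polynomial time if the radius may grow by a factor $O(m\Lambda^2)$. This yields a valid certificate with overhead $O(m\Lambda^3)$. We then show that the linear dependence on $m=H$ in episodic problems is essentially unavoidable. The lower bound applies to all certificates, whether or not they are based on (3).

**Table 1.** Overhead of valid certificates.

| | Episodic | Discounted |
|---|---|---|
| Exact solution of (3) | $O(\Lambda)$ | $O(\Lambda)$ |
| Robust dynamic programming | $O(\lvert\mathcal A\rvert\Lambda)$ | $O(\lvert\mathcal A\rvert\Lambda)$ |
| Polynomial-time certificate (Theorem 3.3) | $O(H\Lambda^3)$ | $O(\Lambda^3)$ |
| Impossible in polynomial time (Theorem 4.1) | $H^{1-\varepsilon}$ | — |

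**Limitations.** Our certificate is valid for every $\delta$, but its overhead is bounded only in the regime (2). Its constants and the degree of its running time are large. We evaluate one policy, using a sampling design fixed in advance. The lower bound is conditional on the randomized Exponential Time Hypothesis.

## 2 Related Work

### 2.1 Optimal Certification

**Least Conservative Estimators.** Van Parys, Mohajerin Esfahani and Kuhn [21] proved the optimality of relative entropy balls for independent data. Sutter, Van Parys and Kuhn [19] extended it to Markov chains. Li, Sutter and Kuhn [15] identified the resulting nonconvexity and gave a Frank–Wolfe method that finds stationary points. Li, Kuhn and Sutter [14] carried the approach to offline reinforcement learning. The papers [14, 15] use long-run average costs, whereas we treat episodic and discounted costs. They leave open whether statistical optimality is compatible with polynomial time.

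**Testing and Evaluating Policies.** Ariu et al. [3] test whether a discounted value exceeds a threshold, applying policy gradient to a program of the form (3). Their sample optimality guarantee is asymptotic in $\delta$ on a fixed instance. Our bounds on time and samples hold uniformly over instances. Related nonconvex programs arise in identifying the best policy [2, 12].

Tractable off-policy methods include importance sampling bounds [20], plug-in estimation [24] and empirical likelihood [5]. The efficiency results for such methods concern the leading term when the data are plentiful relative to $\log(1/\delta)$. To our knowledge, no valid polynomial-time certificate was known to have overhead independent of $|\mathcal S|$ and $|\mathcal A|$.

### 2.2 Robust Formulations

**Algorithms.** Dynamic programming handles uncertainty sets that are products over rows [10, 17]. For general convex sets, the methods of [13] either take exponential time or incur an error that depends on how far the set is from a product. Our inner iteration is a Frank–Wolfe step, as in [15]. The accounting that trades a logarithmic factor in budget for a small remaining gap resembles the analysis of greedy covering [23].

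**Hardness.** Robust problems with coupled uncertainty are NP-hard in general [11, 16, 22]. Those reductions are free to design the uncertainty set, while here the data dictate it. Our reduction uses the idea of Dinur and Manurangsi [7] of passing agreement between partial assignments along many short paths. We combine it with polynomial designs [18] and dependent random choice [8].

## 3 Tractable Data-Driven Certification

### 3.1 The Relative Entropy Certificate

We first show, by standard arguments, that it suffices to approximate (3). Put $r_T=2(\log(1/\delta)+d)/T$, and consider any certificate that satisfies, for some $K\ge1$,
$$\bar J(r_T)\le\hat v\le\bar J(Kr_T)+\eta/2 .\tag{4}$$
The exact solution has $K=1$. Robust dynamic programming with radius $r_T/w_a$ in row $a$ has $K=|\mathcal A|$.

**Proposition 3.1 (Validity).** *The event $\mathcal E=\{I(\hat P,P)\le r_T\}$ has probability at least $1-\delta$. Hence every certificate satisfying (4) is valid.*

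*Proof.* Let $\hat q$ be the empirical distribution of $N$ draws from a distribution $q$ on $k$ points. Agrawal [1] shows that $\mathbb E\exp(tN\,\mathrm{KL}(\hat q\|q))\le(1-t)^{-(k-1)}$ for $0\le t<1$. By independence, $\mathbb E\exp(T\,I(\hat P,P)/2)\le2^d$. Apply Markov's inequality. ∎

**Proposition 3.2 (Overhead).** *Every certificate satisfying (4) has overhead $65K\Lambda$.*

*Proof.* Assume (2), $T\ge65K\Lambda T^\star$ and the event $\mathcal E$. Let $I(\hat P,Q)\le Kr_T$. Relative entropy dominates squared Hellinger distance, so the triangle inequality gives
$$\sum_aw_a\|\sqrt{P_a}-\sqrt{Q_a}\|_2^2\le4Kr_T .$$
Put $Q'=(1-\tau)Q+\tau P$ with $\tau=\eta/(2H^2)$. By convexity, $Q'$ satisfies the same bound. We use the inequality $\mathrm{KL}(q\|q')\le(2+\log\|q/q'\|_\infty)\|\sqrt q-\sqrt{q'}\|_2^2$ from [4]. Since $2+\log(1/\tau)\le\Lambda$, it yields
$$T^\star I(P,Q')\le4K\Lambda r_TT^\star<\tfrac14\log(1/\delta).$$

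Suppose that $J(Q')\ge v$. The certificate defining $T^\star$ falls below $v$ with probability at least $1/2$ under $P$, and at most $\delta$ under $Q'$. Data processing then gives
$$T^\star I(P,Q')\ge\tfrac12\log(1/\delta)-\log2\ge\tfrac14\log(1/\delta),$$
a contradiction. Hence $J(Q')<v$ and $J(Q)<v+\eta/2$. The maximum in (3) is attained, so $\hat v<v+\eta$ on $\mathcal E$. ∎

### 3.2 The Polynomial-Time Certificate

**Theorem 3.3 (Tractability).** *There is a polynomial-time certificate satisfying (4) with $K=O(m\Lambda^2)$. It is valid and has overhead $O(m\Lambda^3)$.*

We make two changes to problem (3), after which approximate stationary points give global bounds. Write $r=r_T$, and divide all costs by $2H$, so that values lie in $[0,1/2]$. Set
$$\Delta=\frac{\eta}{16H^2},\qquad \kappa=\frac1{12\Lambda},\qquad p=1+\frac1\Lambda .$$
Note that $\Lambda=\log(2/\Delta)$ and $p\le2$.

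**Exit States.** To each block $\mathcal S_k$ we add a terminal *exit state* with payoff $M_k\in[0,1/2]$ and no empirical mass. An *augmented kernel* may use the exits. Its values lie in $[0,1]$, and (1) still holds. We call $M$ *safe* if $V_{Q'}\le M_k$ on $\mathcal S_k$, for every $k$ and every original kernel $Q'$ with $I(\hat P,Q')\le r$.

**Cheap Jumps.** We represent a row as a *split row* $(x,y)$, where $x,y\ge0$ and $x+y$ is a distribution. Relative to the empirical row $\hat q$, its price is
$$\Psi(x,y)=\sum_s\hat q(s)\log\frac{\hat q(s)}{x(s)}-(1-\kappa)|y|,$$
where $|y|$ is the total mass of $y$. Thus $x$ reweights the observed transitions, and $y$ moves mass anywhere at a reduced price.

The function $\Psi$ is convex and vanishes at $(\hat q,0)$. Its first term is at least $-\log|x|\ge|y|$, and also at least $\mathrm{KL}(\hat q\|x+y)$. Hence
$$\Psi(x,y)\ge\kappa\,\mathrm{KL}(\hat q\|x+y).\tag{5}$$

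**Lemma 3.4 (One row).** *Let $V$ take values in $[0,1]$, let $Z=\max V-V$, and let $\theta>0$. Let $b$ be the smallest number in $[1-\kappa,1]$ for which $x^\theta=\hat q/(b+\theta Z)$ has mass at most one. Let $y^\theta$ put the remaining mass on a maximizer of $V$, and set $q^\theta=x^\theta+y^\theta$.*

*(i) The split row $(x^\theta,y^\theta)$ maximizes $F(x,y)=(x+y)V-\Psi(x,y)/\theta$. If $(x,y)$ falls short of the maximum by $\zeta$, then $|(x+y)f-q^\theta f|\le3\sqrt\zeta$ whenever $0\le f\le Z$.*

*(ii) For every distribution $q'$ and every function $0\le U\le Z$,*
$$q'(V+U)-q^\theta V\le\frac{\mathrm{KL}(\hat q\|q')}\theta+\big(q^\theta U^p\big)^{1/p}.$$

The proof is in Appendix A. Part (ii) says that a competitor's advantage $U$ propagates through one transition like an $L^p$ norm, with no multiplicative loss. This allows us to iterate it over any number of transitions.

Fix a start state $z$, a price $\lambda>0$, and split rows $(x_a,y_a)$. Let $Q_a=x_a+y_a$ and $V=V_Q$, and let $\mu$ be as in (1). For each pair with $\mu(a)>0$, apply Lemma 3.4 on its augmented successor block with $\theta_a=\mu(a)/(\lambda w_a)$. Let $q_a$ be the maximizing row and $\zeta_a$ the shortfall of $(x_a,y_a)$. Define
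$$\mathrm{Gap}=\sum_a\mu(a)\zeta_a .$$

**Proposition 3.5 (Global bound).** *If $M$ is safe, every original kernel $Q'$ with $I(\hat P,Q')\le r$ satisfies*
$$\big(V_{Q'}(z)-V(z)\big)_+^p\le2\lambda r+9\sqrt{H\,\mathrm{Gap}} .$$

*Proof.* Put $U=(V_{Q'}-V)_+$ on $\mathcal S$ and $U=0$ on the exits. The maximum of $V$ over the $k$th augmented block is at least $M_k$. Safety therefore gives $U\le Z$ on every block.

Let $u_a=(Q'_aV_{Q'}-Q_aV)_+\le1$ and $\epsilon_a=\mathrm{KL}(\hat P_a\|Q'_a)$. For $\mu(a)>0$, Lemma 3.4(ii) and Lemma 3.4(i) with $f=Z$ give
$$u_a\le(q_aU^p)^{1/p}+\epsilon_a/\theta_a+3\sqrt{\zeta_a}.$$
The map $t\mapsto t^p$ is increasing and $2$-Lipschitz on $[0,1]$. Using Lemma 3.4(i) again, with $f=U^p\le Z$, we obtain
$$u_a^p\le Q_aU^p+2\epsilon_a/\theta_a+9\sqrt{\zeta_a}.$$

By the value equations and convexity, $U(s)^p\le\sum_a\pi(s,a)u_a^p$. Multiply this by the expected number of visits to $s$, which is $\mathbf 1_{\{s=z\}}+\sum_a\mu(a)Q_a(s)$, and sum over $s\in\mathcal S$. The terms $\mu(a)Q_aU^p$ cancel, leaving
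$$U(z)^p\le2\lambda\sum_aw_a\epsilon_a+9\sum_a\mu(a)\sqrt{\zeta_a}.$$
Conclude by the Cauchy–Schwarz inequality and $\sum_a\mu(a)\le H$. ∎

We turn this bound into a procedure $\mathrm{Test}(z,v)$, for $v\le1/2$. Set $\tau=\Delta^4/(324H)$ and $\sigma=\tau/(4H^2)$. Start from the split rows $(\hat P_a,0)$ and repeat the following steps.

1. Compute $g=v-V_Q(z)$. If $g\le\Delta$, return $Q$ as a *witness*.
2. Set $\lambda=g^p/(4r)$. If $\mathrm{Gap}\le\tau$, return *certified*.
3. Move every split row with $\mu(a)>0$ a fraction $\sigma$ of the way to its maximizer.

**Proposition 3.6 (Certificate or witness).** *Let $M$ be safe. Then $\mathrm{Test}(z,v)$ stops after $O(\Lambda H^2/\tau^2)$ iterations. If it returns "certified", then $V_{Q'}(z)\le v$ for all original kernels with $I(\hat P,Q')\le r$. A witness $Q$ satisfies $V_Q(z)\ge v-\Delta$ and $I(\hat P,Q)\le131\Lambda^2r$.*

*Proof.* If the procedure certifies, the bound in Proposition 3.5 is at most $g^p/2+\Delta^2/2\le g^p$. Hence $V_{Q'}(z)\le V_Q(z)+g=v$.

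Now consider one execution of step 3. Write $\Psi=\sum_aw_a\Psi(x_a,y_a)$, and mark the updated quantities by $+$. By (1), all values change by at most $\sigma H\le\Delta/2$, so $g^+\ge\Delta/2$. Applying (1) once more and using the convexity of $\Psi$ gives
$$(g-g^+)-\lambda(\Psi^+-\Psi)\ge\sigma\,\mathrm{Gap}-2\sigma^2H^2\ge\frac{\tau^2}{8H^2}.$$

The function $\Phi(g)=4r\int_g^1t^{-p}\,dt$ is convex, and $\Phi'(g)=-1/\lambda$. Therefore $\Phi(g^+)-\Phi(g)\ge(g-g^+)/\lambda$. As $1/\lambda\ge4r$, each step increases $\Phi(g)-\Psi$ by at least $r\tau^2/(2H^2)$.

This potential is nonnegative before the first step, and $\Psi\ge0$ by (5). Since $t^{-1/\Lambda}\le e$ on $[\Delta/2,1]$, we also have $\Phi(g)\le4er\Lambda$ after every step. This bounds the number of iterations and shows that $\Psi\le4er\Lambda$ throughout. Finally, (5) gives $I(\hat P,Q)\le48e\Lambda^2r\le131\Lambda^2r$. ∎

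*Proof of Theorem 3.3.* Introduce an auxiliary block $\mathcal S_0=\{s_0\}$, which has a bound $M_0$ but no exit. Initialize $M_0=\dots=M_m=1/2$, which is safe. As long as there is a $k$ for which $\mathrm{Test}(z,M_k-\Delta)$ certifies for every $z\in\mathcal S_k$, decrease $M_k$ by $\Delta$. When no such $k$ remains, output $\hat v=2HM_0$.

Each decrease preserves safety by Proposition 3.6. In particular $M_k\ge0$, so there are at most $(m+1)/(2\Delta)$ decreases. Safety of $M_0$ is the first inequality in (4).

At termination, each block has a state $z_k$ and a witness $Q^k$ with $V_{Q^k}(z_k)\ge M_k-2\Delta$. We merge these witnesses into one original kernel. Put $\epsilon_a=\max_k\mathrm{KL}(\hat P_a\|Q_a^k)$, so that
$$\sum_aw_a\epsilon_a\le131(m+1)\Lambda^2r .$$
The original kernels with $\mathrm{KL}(\hat P_a\|Q_a)\le\epsilon_a$ for all $a$ form a compact product set. By robust dynamic programming [10, 17], it contains a kernel whose value function $\bar V$ satisfies
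$$\bar V(s)=c(s)+\sum_a\pi(s,a)\max\{q\bar V:\mathrm{KL}(\hat P_a\|q)\le\epsilon_a\}.$$

Let $\bar M_j=\max_{\mathcal S_j}\bar V$ and $e_j=(M_j-\bar M_j)_+$. Moving the exit mass of $Q^k_a$ to a maximizer of $\bar V$ in the same block does not increase its relative entropy. Hence $\bar V$ dominates the value function of $Q^k$ with exit payoffs $\bar M_j$ in place of $M_j$. If $\beta_{kj}$ is the probability under $Q^k$ of reaching exit $j$ from $z_k$, it follows that
$$e_k\le2\Delta+\sum_{j\ge1}\beta_{kj}e_j .$$

In an episodic problem, $\beta_{kj}=0$ unless $j>k$. In a discounted problem, $\beta_{11}\le\gamma$. Either way $e_j\le2\Delta H$ for $j\ge1$, and so $e_0\le4\Delta H$. In the original cost units this is $8H^2\Delta=\eta/2$. This proves the second inequality in (4) with $K=262m\Lambda^2$.

Each iteration of the test solves two linear systems and one monotone scalar equation per row. All iterates satisfy $x_a\ge\hat P_a/(1+4Hr/\Delta^2)$. On this region $\Psi$ and $V_Q$ have polynomially bounded Lipschitz constants. The stopping thresholds and the gain per step are inverse polynomial. Computing to a sufficiently small inverse polynomial accuracy therefore affects only the absolute constants. Propositions 3.1 and 3.2 complete the proof. ∎

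## 4 Limits of Tractable Certification

The algorithm pays separately for each of its witnesses. We now show that finding a substantial overlap among them is intractable. The randomized Exponential Time Hypothesis (rETH) states that bounded-error randomized algorithms for 3-SAT need time exponential in the number of variables.

**Theorem 4.1 (Hardness).** *Assume rETH, and let $\varepsilon,C>0$. No valid polynomial-time certificate has overhead $CH^{1-\varepsilon}(\log|\mathcal S|)^C$ on episodic problems. This holds with $\eta=1/16$ and one action per state.*

We use the following consequence of the sparsification lemma [9] and the nearly linear PCP theorem [6], also used in [7]. Under rETH there are constants $c_0,\nu>0$ such that no randomized algorithm running in time $2^{O(N/\log^{c_0}N)}$ solves this problem:

> Given a 3-CNF formula with $N$ clauses, in which each variable occurs $O(1)$ times, distinguish the case that it is satisfiable from the case that every assignment violates at least $\nu N$ clauses.

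We call formulas of the second kind *far*.

A *covering instance* consists of a finite set $\Omega$, families $\mathcal F_1,\dots,\mathcal F_G$ of $D$-element subsets of $\Omega$, and positive integers $R,B\le G$.

- It is *coverable* if some set of at most $R$ elements contains a member of every family.
- It is *scattered* if, for every set $U$ of at most $B$ elements, at most $G/50$ families have a member with more than $D/50$ elements in $U$.

**Proposition 4.2 (Covering gap).** *Fix an integer $k\ge3$. A randomized reduction running in time $2^{O(N/\log^{c_0}N)}$ maps such formulas to covering instances with $G\ge2^{\sqrt N}$ and $B/R\ge G^{1-2/k}/(50k)$. With probability $1-o(1)$, the instance is coverable if the formula is satisfiable, and scattered if it is far.*

*Sketch of proof.* The elements are assignments to small random sets of variables. Each family consists of consistent $D$-tuples of assignments. A set $U$ that serves many families contains many partial assignments that are pairwise joined by many short chains of consistent assignments. Almost every variable is carried along one of these chains. The partial assignments therefore merge into one that satisfies almost all clauses. The full proof is in Appendix B.

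*Proof of Theorem 4.1.* Take a covering instance from Proposition 4.2 with $k>4/\varepsilon$. We build an episodic problem with stages $0,\dots,2G+2$, so that $H=2G+3$. Its kernel $P$ is as follows.

- **Trunk and switches.** There is a trunk state $t_h$ in each stage $h\le2G$, with $s_0=t_0$, and a switch $\sigma_i$ in stage $2i-1$ for $i=1,\dots,G$. From $t_{2i-2}$ the process moves to $\sigma_i$ with probability $1/(2G-i+1)$. Otherwise it continues along the trunk.
- **Corridors.** For each $i$ and each $F\in\mathcal F_i\cup\{\emptyset\}$, there is a path with one state in each of the stages $2i,\dots,2G$. Its first state has cost $1$. The switch $\sigma_i$ moves to the first state of corridor $(i,\emptyset)$.
- **Gates.** Stage $2G+1$ contains an idle state and one gate for each element of $\Omega$. A corridor with $F\neq\emptyset$ ends at a uniformly random gate in $F$. The trunk and the empty corridors end at the idle state.
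- **Terminal states.** The gates and the idle state move to a terminal state of cost $0$. The other terminal state, *failure*, has cost $1$.

All other costs are zero. Each switch is reached with probability $1/(2G)$, so $J(P)=1/2$. Switches have weight $1$ and gates have weight $G$. All other rows are *heavy*, with weight $W=100H^4GB$. Set
$$T=dB,\qquad\delta=2^{-2GRT-4}.$$
Then (2) holds, and $\log(1/\delta)\le5GRT$.

**Claim 4.3.** *If the instance is coverable, every valid certificate satisfies $\mathrm{Pr}_P(\hat v<5/8)\le1/16$.*

*Proof.* Let $U$, with $|U|\le R$, contain $F_i\in\mathcal F_i$ for each $i$. Obtain $Q$ from $P$ by letting $\sigma_i$ enter corridor $(i,F_i)$ with probability $1/2$, and letting each gate in $U$ fail with probability $1/2$. Then $J(Q)=5/8$.

The modified rows are deterministic under $P$, and they are sampled at most $(G+GR)T\le2GRT$ times in total. Every data set is therefore at most $2^{2GRT}$ times as likely under $P$ as under $Q$. Validity under $Q$ gives the claim. ∎

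**Claim 4.4.** *If the instance is scattered, then $T^\star(P,9/16,\delta)\le1000Rd$.*

*Proof.* Use the exact certificate $\bar J(r)$ with $1000Rd$ rounds. Its radius satisfies $r\le20GRT/(1000Rd)=GB/50$. Work on the event $\mathcal E$, and let $I(\hat P,Q)\le r$.

By Pinsker's inequality, each heavy row of $Q$ is within $\sqrt{2r/W}\le1/(50H^2)$ of the corresponding row of $P$ in total variation. Let $Q'$ be $Q$ with its heavy rows reset to those of $P$. Then $J(Q)\le J(Q')+1/50$.

Let $f_g$ be the failure probability of gate $g$ under $Q$. No failure is ever observed under $P$, so $G\sum_gf_g\le r$. Hence $U=\{g:f_g>1/50\}$ has at most $B$ elements. Put
$$y_i=\max_{F\in\mathcal F_i\cup\{\emptyset\}}\frac1D\sum_{g\in F}f_g\in[0,1].$$
As the instance is scattered, $y_i\le2/50$ for all but at most $G/50$ indices. Thus $\sum_iy_i\le3G/50$.

We show by backward induction that $V_{Q'}(\sigma_i)\le1+y_i$. There are three kinds of state in stage $2i$.

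- The first state of a corridor of family $i$ has value at most $1+y_i$.
- A state in an earlier corridor has value at most $1$.
- The trunk state $t_{2i}$ reaches a later switch with probability $(G-i)/(2G-i)\le1/2$. Later switches have value at most $2$, so $t_{2i}$ has value at most $1$.

This completes the induction. It follows that $J(Q)\le1/2+3/100+1/50<9/16$. ∎

Suppose that a certificate with the stated overhead exists. Since $\log|\mathcal S|=O(N)$ and $G\ge2^{\sqrt N}$, its overhead is at most $B/(1000R)$ for large $N$. By Claim 4.4, on scattered instances it satisfies $\mathrm{Pr}_P(\hat v<5/8)\ge1/2$. By Claim 4.3, on coverable instances this probability is at most $1/16$.

The kernel $P$ is explicit, so we can simulate the data and run the certificate a constant number of times to tell the two cases apart. The size of the model, $n$ and $\log(1/\delta)$ are all $2^{O(N/\log^{c_0}N)}$. This contradicts rETH. ∎

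## 5 Discussion and Generalizations

Both bounds are governed by the number of blocks. An unobserved transition does the most damage by leading to the worst state of its successor block. A discounted problem has one such state, and an episodic problem has one per stage. Our algorithm pays for each of them separately. The lower bound shows that deciding whether one small perturbation serves all of them is hard.

Several questions remain. We do not know whether the logarithmic factors are necessary, and in particular whether discounted problems admit constant overhead. Long-run average costs are not covered, since a kernel in the ball may mix arbitrarily slowly. Below the threshold (2), the dimension term dominates our radius and a different statistical analysis is needed. Finally, choosing the policy with the best certificate adds an outer minimization that our method does not address.

## References

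1. Agrawal, R.: Finite-sample concentration of the multinomial in relative entropy. IEEE Transactions on Information Theory 66(10) (2020)
2. Al Marjani, A., Proutiere, A.: Adaptive sampling for best policy identification in Markov decision processes. ICML (2021)
3. Ariu, K., Wang, P.-A., Proutiere, A., Abe, K.: Policy testing in Markov decision processes. arXiv preprint (2025)
4. Birgé, L., Massart, P.: Minimum contrast estimators on sieves: exponential bounds and rates of convergence. Bernoulli 4(3) (1998)
5. Dai, B., Nachum, O., Chow, Y., Li, L., Szepesvári, C., Schuurmans, D.: CoinDICE: Off-policy confidence interval estimation. NeurIPS (2020)
6. Dinur, I.: The PCP theorem by gap amplification. Journal of the ACM 54(3) (2007)
7. Dinur, I., Manurangsi, P.: ETH-hardness of approximating 2-CSPs and directed Steiner network. ITCS (2018)
8. Fox, J., Sudakov, B.: Dependent random choice. Random Structures & Algorithms 38 (2011)
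9. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? Journal of Computer and System Sciences 63(4) (2001)
10. Iyengar, G.: Robust dynamic programming. Mathematics of Operations Research 30(2) (2005)
11. Kitamura, T., Ghosh, A., Ayoub, A., Chu, T.D., Szepesvári, C.: Revisiting subgradient dominance in robust MDPs: Counterexamples, hardness, and sufficient conditions. arXiv:2604.21177 (2026)
12. Kone, C., Jamieson, K.: Optimal posterior sampling for policy identification in tabular Markov decision processes. arXiv:2605.03921 (2026)
13. Li, M., Kuhn, D., Sutter, T.: Policy gradient algorithms for robust MDPs with non-rectangular uncertainty sets. arXiv preprint (2023)
14. Li, M., Kuhn, D., Sutter, T.: Towards optimal offline reinforcement learning. arXiv preprint (2025)
15. Li, M., Sutter, T., Kuhn, D.: Distributionally robust optimization with Markovian data. ICML (2021)
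16. Mannor, S., Mebel, O., Xu, H.: Lightning does not strike twice: Robust MDPs with coupled uncertainty. ICML (2012)
17. Nilim, A., El Ghaoui, L.: Robust control of Markov decision processes with uncertain transition matrices. Operations Research 53(5) (2005)
18. Nisan, N., Wigderson, A.: Hardness vs randomness. Journal of Computer and System Sciences 49(2) (1994)
19. Sutter, T., Van Parys, B.P.G., Kuhn, D.: A Pareto dominance principle for data-driven optimization. Operations Research 72(5) (2024)
20. Thomas, P., Theocharous, G., Ghavamzadeh, M.: High-confidence off-policy evaluation. AAAI (2015)
21. Van Parys, B.P.G., Mohajerin Esfahani, P., Kuhn, D.: From data to decisions: Distributionally robust optimization is optimal. Management Science 67(6) (2021)
22. Wiesemann, W., Kuhn, D., Rustem, B.: Robust Markov decision processes. Mathematics of Operations Research 38(1) (2013)
23. Wolsey, L.A.: An analysis of the greedy algorithm for the submodular set covering problem. Combinatorica 2(4) (1982)
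24. Yin, M., Wang, Y.-X.: Asymptotically efficient off-policy evaluation for tabular reinforcement learning. AISTATS (2020)

## Appendix A. Omitted proofs of Section 3: Tractable Certification

### A.1 Proof of Lemma 3.4(i): Stability

Put $\omega=b+\theta Z$ and $j=|y^\theta|$. By the choice of $b$, either $j=0$ or $b=1-\kappa$. Adding $b(|x|+|y|-1)=0$ to the definition of $F$ gives
$$\theta\big(\max V-F(x,y)\big)=\sum\Big(\omega x-\hat q-\hat q\log\frac{\omega x}{\hat q}\Big)+\sum y\,(\theta Z+b-1+\kappa)+1-b+\hat q\log\omega .$$
Both sums are nonnegative and vanish at $(x^\theta,y^\theta)$, which is therefore a maximizer.

Each term of the first sum is at least $(\sqrt{\omega x}-\sqrt{\hat q})^2=\omega(\sqrt x-\sqrt{x^\theta})^2$. Since $\omega\ge\theta Z$, we get
$$\zeta\ge\sum Z\big(\sqrt x-\sqrt{x^\theta}\big)^2+yZ .$$
Let $0\le f\le Z\le1$. The Cauchy–Schwarz inequality gives $|xf-x^\theta f|\le2\sqrt\zeta$. Moreover $y^\theta f=0$ and $0\le yf\le\min\{\zeta,1\}\le\sqrt\zeta$. ∎

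### A.2 Proof of Lemma 3.4(ii): Propagation

Keep $\omega$ and $j$ from A.1, and set
$$\bar U=q^\theta U,\qquad u=\min\{\bar U,(1-b)/\theta\},\qquad b'=b+\theta u,\qquad\omega'=b'+\theta(Z-U).$$
Then $\theta u\le\kappa$ and $1-\kappa\le b'\le1$. Since $U$ vanishes at the maximizers of $V$, we have $\bar U=x^\theta U$.

The inequality $\log t\le t-1$, applied to $\omega'q'/\hat q$ and averaged under $\hat q$, gives
$$\theta q'(Z-U)+\mathrm{KL}(\hat q\|q')\ge1-b'+\hat q\log\omega' .$$
From $\sum\hat q/\omega=1-j$ and $\omega'=\omega-\theta(U-u)$, we also have
$$\theta q^\theta Z=1-b(1-j),\qquad\sum\hat q\,\frac{\omega'-1}\omega=j-\theta\bar U+\theta u(1-j).$$
Note that $q'(V+U)-q^\theta V=q^\theta Z-q'(Z-U)$. With $\psi=(\omega'-1)/\omega-\log\omega'$, these relations combine to
$$\theta\big(q'(V+U)-q^\theta V\big)\le\mathrm{KL}(\hat q\|q')+\theta\bar U+\hat q\psi-j(1-b').\tag{6}$$
The last term is nonpositive. It remains to bound $\hat q\psi$.

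Put $\xi=1-1/\omega'\in[-2\kappa,1)$ and $t=\theta(U-u)/\omega$. Since $\xi+\log(1-\xi)\le-\xi^2/4$ on $[-1,1)$,
$$\psi=\xi+\log(1-\xi)-\xi t\le-\xi^2/4-\xi t\le t^2 .\tag{7}$$
If $\bar U=0$, then $t=0$ on the support of $\hat q$, and the lemma follows from (6). Otherwise let $\phi(s)=\min\{s^2,|s|\}$. We claim that
$$\omega\psi/\theta\le2\kappa\bar U\,\phi(U/\bar U-1).\tag{8}$$
There are three cases, in which we use $\omega\ge1/2$ and $\theta u\le\kappa$.

- If $U<u$, then (7) gives $\omega\psi/\theta\le2\kappa(u-U)^2/u\le2\kappa(\bar U-U)^2/\bar U$.
- If $U\ge u=\bar U$, then (7) gives the same quadratic bound. It also gives $\psi\le2\kappa t$, that is, $\omega\psi/\theta\le2\kappa(U-\bar U)$.
- If $U\ge u$ and $u<\bar U$, then $b'=1$. Hence $\xi\ge0$ and $t\ge0$, so $\psi\le0$.

This proves (8). Let $X=U/\bar U$, and take expectations under $q^\theta$, so that $\mathbb EX=1$. Summing (8) against $x^\theta\le q^\theta$ gives
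$$\bar U+\hat q\psi/\theta\le\bar U\big(1+2\kappa\,\mathbb E\phi(X-1)\big).$$
Finally, $X\log X-X+1\ge\phi(X-1)/3$. Jensen's inequality for the measure with density $X$ therefore yields
$$\log\|X\|_p\ge\frac{p-1}p\,\mathbb E[X\log X]\ge2\kappa\,\mathbb E\phi(X-1),$$
where we used $p-1=12\kappa$ and $p\le2$. Hence $\bar U+\hat q\psi/\theta\le(q^\theta U^p)^{1/p}$, and (6) proves the lemma. ∎

## Appendix B. Omitted proofs of Section 4: Limits of Tractable Certification

### B.1 Short walks that avoid colors

A walk in a vertex-colored graph *avoids* a set of colors if none of its interior vertices has a color in that set.

**Lemma B.1 (Linking).** *Fix an integer $L\ge1$, and let $u$ be a sufficiently large integer. Consider a nonempty vertex-colored graph with at most $u^L$ vertices, in which every vertex has neighbors of at least $u$ colors. Then there is a set $A$ of at least $u^{1/3}$ distinctly colored vertices with the following property. For any two vertices of $A$ and any set $Y$ of at most $u^{1/3}$ colors, some walk of length at most $40L$ joins the two vertices and avoids $Y$.*

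*Proof.* Put $h=10L$, $w=\lfloor u/(2h)\rfloor$ and $K=\lfloor u^{1/10}\rfloor$. Let $\mathcal N(x,j,Y)$ be the set of endpoints of walks of length at most $j$ from $x$ in which all vertices after the first have colors outside $Y$. For $0\le j\le h$, define
$$b_j=\min\{|\mathcal N(x,j,Y)|: x\text{ a vertex},\ |Y|\le(h-j)w\}.$$
Since $b_0=1$ and $b_h\le u^L$, some $j<h$ has $b_{j+1}\le u^{1/10}b_j$. Let $(x_0,Y_0)$ attain $b_{j+1}$. As $|Y_0|\le u/2$, there is a set $X$ of $\lceil u/2\rceil$ neighbors of $x_0$ with distinct colors outside $Y_0$.

For $x\in X$ and $|Y|\le w$, the set $\mathcal N(x,j,Y_0\cup Y)$ has at least $b_j$ elements and lies in $\mathcal N(x_0,j+1,Y_0)$. Among any $K+1$ vertices of $X$, two of these sets therefore intersect. The two corresponding vertices are joined by a walk of length at most $2h$ that avoids $Y$.

Call two distinct vertices of $X$ *linked* if, for every set of at most $u^{1/3}$ colors, some walk of length at most $2h$ joins them and avoids that set. Suppose that $K+1$ vertices were pairwise unlinked. Choose a blocking set of colors for each pair. The union of these sets has size at most $(K+1)^2u^{1/3}\le w$, contradicting the previous paragraph. By Turán's theorem, the graph of links has average degree at least $|X|/K-1\ge|X|/(2K)$.

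We now use dependent random choice [8]. Choose four vertices of $X$ independently and uniformly, and let $A'$ be the set of vertices linked to all four. By convexity,
$$\mathbb E|A'|\ge|X|(2K)^{-4}\ge u^{3/5}/32 .$$
Call a pair of vertices *poor* if at most $u^{1/3}$ vertices are linked to both. The expected number of poor pairs in $A'$ is at most $|X|^2(u^{1/3}/|X|)^4\le1$. For some outcome, deleting one vertex from each poor pair leaves a set $A$ of size at least $u^{1/3}$.

Take two vertices of $A$ and a set $Y$ of at most $u^{1/3}$ colors. Colors in $X$ are distinct, so some vertex linked to both has its color outside $Y$. Concatenating two walks through this vertex gives the required walk, of length at most $4h$. ∎

### B.2 Proof of Proposition 4.2: Covering gap

**Construction.** Put $\rho=\log^{-c_0}N$, $q=2^{\lceil\sqrt N\rceil}$ and $D=50k$. Fix a set $E$ of $D$ elements of the field $\mathbb F_q$. The *colors* are the $R=Dq$ points of $E\times\mathbb F_q$.

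For each color $j$, form a set $X_j$ by including each variable independently with probability $\rho$. There are at most $3N$ variables. By Chernoff's bound, all the sets have size at most $6\rho N$ with probability at least $1-Re^{-\rho N}=1-o(1)$. Otherwise we abort.

An element of $\Omega$ is a color $j$ together with an assignment to $X_j$ that satisfies every clause whose variables all lie in $X_j$. Two elements are *compatible* if they have different colors and agree on their common variables.

For each polynomial $f$ over $\mathbb F_q$ of degree less than $k$, let $\mathcal F_f$ consist of all sets of $D$ pairwise compatible elements with colors $(x,f(x))$, $x\in E$. There are $G=q^k$ families. Set $B=q^{k-1}$, so that $B/R=G^{1-2/k}/(50k)$. The instance can be listed in time $2^{O(\rho N)}$.

**Satisfiable formulas.** The $R$ restrictions of a satisfying assignment form a set that contains a member of every family. The instance is coverable.

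**A property of the random sets.** Put $L=2k^2$, $\ell=40L$, $t=\lceil\rho^{-4}\rceil$ and $t'=\lceil\rho^{-\ell-1}\rceil$. A *frame* consists of $t$ distinct *main colors* and, for each pair of main colors, $t'$ pairwise disjoint sets of at most $\ell$ colors. These sets may be empty. For a given frame:

- A variable is *good* if, for each pair of main colors, one of the $t'$ sets consists entirely of colors $j$ for which $X_j$ contains the variable.
- A clause is *good* if its variables are good and all lie in $X_j$ for some main color $j$.

A clause fails to be good with probability at most
$$3t^2(1-\rho^\ell)^{t'}+(1-\rho^3)^t\le(3t^2+1)e^{-1/\rho}=o(1).$$
The membership patterns of different variables are independent, and each affects $O(1)$ clauses. By the bounded differences inequality, the probability that at least $\nu N$ clauses are not good is at most $e^{-c_1N}$, for a constant $c_1>0$.

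There are at most $(R+1)^{t+t^2t'\ell}=e^{o(N)}$ frames. Hence, with probability $1-o(1)$, every frame has fewer than $\nu N$ clauses that are not good. Assume this from now on.

**Far formulas.** Suppose that the instance is not scattered. Then there is a set $U$ with $|U|\le B$ such that more than $G/50$ families have a member with at least $k+1$ elements in $U$.

Put $u=\lfloor(q/50)^{1/k}\rfloor$. In the compatibility graph on $U$, repeatedly delete a vertex whose remaining neighbors have fewer than $u$ colors. We claim that some vertices survive.

Suppose not. For each of the families above, choose $k+1$ elements of $U$ in one of its members, and charge the family to the first of them to be deleted. The colors of the other $k$ determine the polynomial. They lie among the fewer than $u$ colors adjacent to the charged vertex at its deletion. The number of families is then at most $Bu^k\le G/50$, a contradiction.

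The surviving graph has at most $q^{k-1}\le u^L$ vertices, so Lemma B.1 applies. For large $N$, both $t$ and $t'\ell$ are at most $u^{1/3}$. Choose $t$ vertices from the resulting set $A$. For each pair of them, choose $t'$ connecting walks of length at most $\ell$ one after another, each avoiding the interior colors of the previous ones. The colors of the $t$ vertices and the interior color sets of these walks form a frame.

Suppose that two of the $t$ vertices both assign a good variable. Along one of their connecting walks, every vertex assigns that variable. Consecutive vertices are compatible, so the two values agree. There is therefore a global assignment that agrees with each of the $t$ vertices on every good variable it assigns. This assignment satisfies every good clause, and so violates fewer than $\nu N$ clauses. Hence the formula is not far. ∎
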